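\documentclass{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\re}{\mathop{\rm Re}}
\newcommand{\cM}{{\cal M}}

\begin{document}

\title{Worst-case convergence of Newton's matrix iterations with determinantal scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Newton's iterations for the matrix sign function and the matrix square root are commonly
accelerated by determinantal scaling. We determine, in exact arithmetic and up to absolute
constant factors, how many steps the scaled iteration can take before quadratic convergence
sets in. Suppose that the starting matrix of the sign iteration has order at most $n$, that the
moduli of its eigenvalues differ by a factor of at most $e^K$, and that each eigenvalue satisfies
$|\re\lambda|\geq e^{-L}|\lambda|>0$, where $n\geq 2$, $K\geq 1$ and $L\geq 2$. We show that
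the number of steps is at most a constant times
$$n\log\Bigl(1+\frac Kn\Bigr)+\min\Bigl\{\frac{nL}{\log n},\,\frac{L^2}{\log^2 L}\Bigr\},$$
and that real normal matrices attain this order when $n$ exceeds an absolute constant.
Nonnormality enters only as a factor in the subsequent, doubly exponential error bound.
Thus, if the initial phase takes at most $M$ steps without scaling, it takes
$O(M^2/\log^2M)$ steps with scaling, in every dimension, and this order cannot be improved.
We derive corresponding results for the square root and the polar decomposition.
\end{abstract}

\section{Introduction}
Pt\'ak argued in~\cite{Pta77} that a convergence theory has to account for the first steps of an
iteration, since these usually decide its cost. His method of nondiscrete induction, developed
further with Potra~\cite{PotPta84}, was designed for this purpose. Liesen~\cite{Lie14} used it
to analyze the Newton iterations for the polar decomposition and the matrix square root.
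His bounds describe a linear phase followed by a quadratic one, and in several cases they are exact.
They concern the unscaled iterations. In computations the iterates are normally rescaled in order
to shorten the linear phase, and~\cite[Section~5]{Lie14} asks for a theory that covers such
parameters, which are not known before the iteration is run.

We answer this question for the determinantal scaling of Byers~\cite{Bye87}. The basic case is
Newton's iteration for the matrix sign function~\cite{Rob80}. For
$A\in{\mathbb C}^{n\times n}$ without eigenvalues on the imaginary axis, its scaled form is
\begin{equation}\label{eqn:iter}
X_0=A,\qquad \mu_k=|\det X_k|^{-1/n},\quad Y_k=\mu_kX_k,\quad
X_{k+1}=\frac12\,(Y_k+Y_k^{-1}).
\end{equation}
The determinant is a by-product of the inversion, so the scaling is essentially free. It is a
standard choice for the sign function and for the square root;
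see~\cite[Sections~5.5 and~6.5]{Hig08}.

The closest earlier work is that of Kenney and Laub~\cite{KenLau92}. They gave a tight bound
for the optimally scaled polar iteration, showed that optimal scaling of the sign iteration
requires the whole spectrum, and observed on examples that determinantal and other common scalings
can converge slowly. There are finite termination results for special cases, such as real
matrices of order two~\cite[Section~5.5]{Hig08}. Error bounds for all steps are available when
the parameters are computed in advance from information on the spectrum or the singular
values~\cite{ByeXu08,Gaw19}, and for the unscaled iteration with nonnormal
matrices~\cite{BGKS23}. To our knowledge, no bound on the number of steps
of (\ref{eqn:iter}) for general spectra has been published. The difficulty is that an eigenvalue
near $\pm i$ is mapped close to zero. This changes the determinant, and the next scaling factor
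may then move all other eigenvalues away from their limits.

Let $\cM(n,K,L)$ be the set of nonsingular matrices of order at most $n$ whose eigenvalues satisfy
$$\max|\lambda|\leq e^K\min|\lambda|\qquad\mbox{and}\qquad |\re\lambda|\geq e^{-L}|\lambda|.$$
Let $N(A)$ be the first $k$ for which every eigenvalue of $Y_k$ has the form $\pm e^w$ with
$|w|\leq 1/8$. This is the length of the initial phase: before step $N(A)$ the error of $Y_k$
exceeds $1/9$, and from then on it obeys a doubly exponential bound (Lemma~\ref{lem:quad}).
Our main result is the following.

\medskip
\begin{theorem}\label{thm:main}
There are absolute constants $C$ and $n_0$ with the following property. Let $n\geq2$, $K\geq1$,
$L\geq2$, and
$$\Phi(n,K,L)\equiv n\log\Bigl(1+\frac Kn\Bigr)+
\min\Bigl\{\frac{nL}{\log n},\,\frac{L^2}{\log^2L}\Bigr\}.$$
Then $N(A)\leq C\,\Phi(n,K,L)$ for every $A\in\cM(n,K,L)$. If $n\geq n_0$, then
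$N(A)\geq\Phi(n,K,L)/C$ for some real normal matrix $A\in\cM(n,K,L)$.
\end{theorem}

\medskip
For $|\det A|=1$ the unscaled iteration needs $O(K+L)$ steps. The theorem therefore serves three
purposes: (1) it gives a global bound for (\ref{eqn:iter}), of order at most $K+L^2/\log^2L$
in every dimension, (2) its first term measures how much the scaling gains when the moduli of the
eigenvalues vary widely, and (3) its second term measures how much the scaling can lose when
eigenvalues lie near the imaginary axis. The loss can be an unbounded factor.

In Section~\ref{sec:method} we set up a nondiscrete induction that includes the scaling
parameters, and we obtain a first, explicit bound. Section~\ref{sec:sign} contains the proof of
Theorem~\ref{thm:main}. The square root and the polar decomposition are treated in
Section~\ref{sec:appl}, and Section~\ref{sec:concl} discusses the scope of the results.
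Throughout, arithmetic is exact, logarithms are natural, $\|\cdot\|$ is the Euclidean or spectral
norm, and $C$ denotes absolute constants that may change from line to line.

\section{Nondiscrete induction with scaling parameters}\label{sec:method}

In a nondiscrete induction one looks for sets $Z(t)$ and a function $\omega$ such that one step of
the iteration maps $Z(t)$ into $Z(\omega(t))$. We first find a suitable quantity $t$ for the
unscaled iteration, and then add a term that pays for the scaling.

Let ${\mathbb H}$ be the open right half-plane. The function $J(z)\equiv(z+z^{-1})/2$ is odd and
maps ${\mathbb H}$ into itself. Hence (\ref{eqn:iter}) is well defined, and in studying its
eigenvalues we may multiply those in the left half-plane by $-1$.
For $z=e^{x+i\theta}$ with $|\theta|<\pi/2$ we put
\begin{equation}\label{eqn:Delta}
y\equiv-\log\cos\theta,\qquad \varphi(x)\equiv\log\cosh x,\qquad
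\Delta(z)\equiv-\frac12\log\Bigl(1-\frac{\sin^2\theta}{\cosh^2x}\Bigr).
\end{equation}
These three numbers are nonnegative. From $J(z)=\cosh x\cos\theta+i\sinh x\sin\theta$ we get
\begin{equation}\label{eqn:mod}
|J(z)|^2=\cosh^2x-\sin^2\theta=\sinh^2x+\cos^2\theta,
\end{equation}
so that $J(z)$ has the coordinates
\begin{equation}\label{eqn:step}
x'=\varphi(x)-\Delta(z),\qquad y'=y-\Delta(z).
\end{equation}
The function $\varphi$ is even, increasing on $[0,\infty)$, and has Lipschitz constant one.
Moreover, $t-\varphi(t)$ is increasing, and
\begin{equation}\label{eqn:phi}
|x|-\log2\leq\varphi(x)\leq\min\{|x|,\,x^2/2\},\qquad
\varphi(x)\leq|x|-\tfrac12\quad\mbox{for }|x|\geq1.
\end{equation}

We measure the distance of $z\in{\mathbb H}$ from $1$ by
$$D(z)\equiv\varphi(x)+y=\log\frac{|z|^2+1}{2\re z}.$$
Since $\varphi(x)\geq x^2/3$ for $|x|\leq1$, and $y\geq\theta^2/2$, we have
\begin{equation}\label{eqn:small}
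D(z)\leq1/200\quad\Longrightarrow\quad|\log z|\leq1/8\quad\Longrightarrow\quad D(z)\leq1.
\end{equation}
By (\ref{eqn:mod}),
$e^{D(J(z))}=(\cosh^2x+\cos^2\theta)/(2\cosh x\cos\theta)=\cosh D(z)$, that is,
\begin{equation}\label{eqn:exact}
D(J(z))=\varphi(D(z)).
\end{equation}
Thus $\omega=\varphi$ is an exact rate for the eigenvalues of the unscaled iteration. This
restates the classical fact that $J$ squares the Cayley transform $(z-1)/(z+1)$.
Let $N_0(A)$ be defined like $N(A)$, but with all $\mu_k=1$, and let $t(A)$ be the largest value
of $D$ at the eigenvalues of $A$, taken in ${\mathbb H}$. After $k$ unscaled steps the largest
value of $e^D$ lies between $2^{-k}e^{t(A)}$ and $1+2^{-k}e^{t(A)}$. Hence (\ref{eqn:small}) gives
\begin{equation}\label{eqn:N0}
|N_0(A)-t(A)/\log2|\leq9.
\end{equation}

Now consider the scaled iteration for a matrix of order $n$. Let $z_{j,k}\in{\mathbb H}$,
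$j=1,\dots,n$, be the eigenvalues of $Y_k$ up to sign, numbered so that
$z_{j,k+1}=\mu_{k+1}J(z_{j,k})$. Let $x_{j,k}$, $y_{j,k}$ and $\Delta_{j,k}$ be the corresponding
quantities. We omit $j$ to denote the vectors with these entries, apply functions entrywise, and
write $\av{\cdot}$ for the mean over $j$. With
$$b_k\equiv\av{\varphi(x_k)},\qquad d_k\equiv\av{\Delta_k},\qquad
c_k\equiv b_k-d_k=-\log\mu_{k+1},$$
the iteration becomes
\begin{equation}\label{eqn:rec}
\av{x_k}=0,\qquad x_{j,k+1}=\varphi(x_{j,k})-\Delta_{j,k}-c_k,\qquad
y_{j,k+1}=y_{j,k}-\Delta_{j,k}.
\end{equation}
In particular $y_{j,k}$ is nonincreasing in $k$. If $y_{j,0}\leq L$ for all $j$, then
\begin{equation}\label{eqn:budget}
\sum_{k\geq0}\Delta_{j,k}\leq L\quad\mbox{for all $j$},\qquad\mbox{and}\qquad\sum_{k\geq0}d_k\leq L.
\end{equation}

It is well known that determinantal scaling minimizes $\av{x_k^2}$ among all scalings of $X_k$;
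see~\cite[Section~5.5]{Hig08}. A Newton step can increase this quantity, but the increase is paid
for by the angles.

\medskip
\begin{lemma}\label{lem:energy}
The numbers $W_k\equiv\av{x_k^2+y_k^2}$ satisfy $W_{k+1}\leq W_k-c_k^2$. Hence
$\sum_{k\geq0}c_k^2\leq W_0$.
\end{lemma}

\medskip
\begin{proof}
The mean of $\varphi(x_k)-\Delta_k$ is $c_k$, and both $\varphi(x_k)$ and $\Delta_k$ are
nonnegative. Therefore
$$\av{x_{k+1}^2}=\av{(\varphi(x_k)-\Delta_k)^2}-c_k^2\leq\av{x_k^2}+\av{\Delta_k^2}-c_k^2.$$
It remains to add the mean of the inequalities $y_{j,k+1}^2+\Delta_{j,k}^2\leq y_{j,k}^2$.
\end{proof}

\medskip
Let $D_k\equiv\max_jD(z_{j,k})$. Multiplying $z$ by $e^{-c}$ changes $D(z)$ by at most $|c|$, so
(\ref{eqn:exact}) yields
\begin{equation}\label{eqn:pert}
D_{k+1}\leq\varphi(D_k)+|c_k|.
\end{equation}
Together with the lemma, this suggests defining $Z(t)$ by the condition $D_k+W_k\leq t$.

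\medskip
\begin{theorem}\label{thm:first}
We have $N(A)\leq4(D_0+W_0)+120$. In particular,
$$N(A)\leq K^2+4L^2+4(K+L)+120\qquad\mbox{for all }A\in\cM(n,K,L).$$
\end{theorem}

\begin{proof}
If $D_k>1$, then (\ref{eqn:phi}), (\ref{eqn:pert}), Lemma~\ref{lem:energy} and
$|c_k|\leq\frac14+c_k^2$ give
$$D_{k+1}+W_{k+1}\leq D_k+W_k-\tfrac14.$$
Hence $D_k\leq1$ for some $k\leq4(D_0+W_0)$, and for this $k$ we have $W_k\leq(1+\log2)^2+1\leq4$.

Suppose that $D_k,\dots,D_{k+T-1}$ all exceed $1/4$. Since $t-\varphi(t)\geq1/5$ for $t\geq1/4$,
summing (\ref{eqn:pert}) and using the Cauchy--Schwarz inequality gives $T/5\leq1+2\sqrt T$.
Thus $T\leq109$.

Finally, at any step $k$, (\ref{eqn:exact}) shows that the coordinates of $J(z_{j,k})$ satisfy
$|x'|\leq D_k$ and $y'\leq\varphi(D_k)$. Hence
$D_{k+1}\leq\varphi(2D_k)+\varphi(D_k)\leq\frac52D_k^2$. Four steps now lead from $1/4$ to a
value below $1/200$, and (\ref{eqn:small}) applies. For the second assertion use $D_0\leq K+L$
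and $W_0\leq K^2/4+L^2$.
\end{proof}

\medskip
We next relate $N(A)$ to the error norm. As in~\cite{BGKS23}, we follow the iteration on a
neighborhood of the spectrum. Let $\Omega$ be the union of the discs
$|z-\lambda|\leq|\re\lambda|/10$ around the eigenvalues of $A$. Let $\nu(A)$ be the smallest
number with $\|f(A)\|\leq\nu(A)\max_\Omega|f|$ for all $f$ analytic near $\Omega$. It is finite
by Cauchy's formula. It equals one if $A$ is normal, and it is at most the condition number of an
eigenvector matrix if $A$ is diagonalizable.

\medskip
\begin{lemma}\label{lem:quad}
Let $S={\rm sign}(A)$ and $N=N(A)$. Then $\|Y_k-S\|>1/9$ for $k<N$, and
$$\max\{\|X_k-S\|,\,\|Y_k-S\|\}\leq\nu(A)\,2^{-2^{k-N}}\qquad\mbox{for }k>N.$$
\end{lemma}

\begin{proof}
The eigenvalues of $Y_k-S$ are $\pm(z_{j,k}-1)$, and $|z-1|\leq1/9$ implies $|\log z|\leq1/8$.
This proves the first assertion.

We have $Y_k=r_k(A)$, where $r_0(z)=\mu_0z$ and $r_{k+1}=\mu_{k+1}J(r_k)$. Each $r_k$ is odd and
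maps ${\mathbb H}$ into itself. If $\lambda\in{\mathbb H}$ and $|z-\lambda|\leq\re\lambda/10$,
the Schwarz--Pick lemma gives
$$\biggl|\frac{r_k(z)-r_k(\lambda)}{r_k(z)+\overline{r_k(\lambda)}}\biggr|\leq
\biggl|\frac{z-\lambda}{z+\overline\lambda}\biggr|\leq\frac1{19},\qquad\mbox{and hence}\qquad
\biggl|\frac{r_k(z)}{r_k(\lambda)}-1\biggr|\leq\frac19.$$
Thus $t_k\equiv\max_\Omega|\log({\rm sign}(z)\,r_k(z))|$ satisfies $t_N\leq1/4$. For
$|w|\leq1/4$ we have $|\log J(e^w)|=|\log\cosh w|\leq|w|^2$. So $t_k\leq1/4$ implies
$|\log({\rm sign}(z)J(r_k(z)))|\leq t_k^2$ on $\Omega$, then $|c_k|\leq t_k^2$, and then
$t_{k+1}\leq2t_k^2$. By induction $2t_k\leq2^{-2^{k-N}}$ for $k\geq N$. Both error bounds now
follow from $|e^w-1|\leq2|w|$ for $|w|\leq 1/4$.
\end{proof}

\section{Application to the Newton iteration for the matrix sign function}\label{sec:sign}

We first sharpen Theorem~\ref{thm:first} to the upper bound in Theorem~\ref{thm:main}, and then
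construct matrices that attain it.

\subsection{A convergence theorem for the iteration (\ref{eqn:iter})}\label{sec:upper}

Up to a constant factor $\Phi$ is nondecreasing in $n$, and a matrix $A$ of order one can be
replaced by ${\rm diag}(A,A)$. We may therefore assume that $A$ has order exactly $n\geq2$.
The lemmas below are stated for the starting index $0$, but they can be applied from any index on.

We begin with the moduli. Let $u_k\equiv\max_j|x_{j,k}|$. Here the induction leads from
$u_k\leq t$ to $u_k\leq t/2$ in a block of steps whose length depends on $t$.

\medskip
\begin{lemma}\label{lem:half}
Let $L\geq1$ and $t\geq4L$. Suppose that $u_0\leq t$ and $y_{j,0}\leq L$ for all $j$. Then
$u_k\leq4t$ for all $k$, and $u_k\leq t/2$ for some $k\leq C\min\{t,n\}$.
\end{lemma}

\medskip
\begin{proof}
By (\ref{eqn:rec}) we have $x_{j,k+1}\leq\varphi(u_k)-b_k+d_k$ and $-x_{j,k+1}\leq c_k+L$.
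Since $b_k\geq\varphi(u_k)/n$, it follows that
\begin{equation}\label{eqn:u}
u_{k+1}\leq\max\bigl\{(1-1/n)\,\varphi(u_k)+d_k,\;c_k+L\bigr\}.
\end{equation}
Lemma~\ref{lem:energy} gives $\sum c_k^2\leq2t^2$. Hence $u_{k+1}\leq\max\{u_k+d_k,\,3t\}$, and
(\ref{eqn:budget}) yields $u_k\leq4t$.

Suppose that $u_k>t/2$ for $k=0,\dots,T$. At most $32$ indices satisfy $c_k>t/4$, and at each of
them $u_k$ increases by at most $4t$. For every other $k<T$ we have $c_k+L\leq t/2<u_{k+1}$, so
the maximum in (\ref{eqn:u}) is the first term. Since $u_k>2$, (\ref{eqn:phi}) gives
$t/4\leq\varphi(u_k)\leq u_k-\frac12$, and thus
$$u_{k+1}\leq u_k-\frac12-\frac t{4n}+d_k.$$
Summing over $k<T$ gives $(T-32)(\frac12+\frac t{4n})\leq t+128t+L\leq130t$. Therefore
$T\leq32+520\min\{t,n\}$.
\end{proof}

\medskip
If $u_0\leq K$, we apply the lemma with $t=K,K/2,K/4,\dots$ as long as $t\geq4L$. This gives
\begin{equation}\label{eqn:phase1}
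u_k\leq4L\quad\mbox{for some}\quad
k\leq C\sum_{i\geq0}\min\{2^{-i}K,\,n\}\leq C\,n\log(1+K/n).
\end{equation}

We turn to the angles. By (\ref{eqn:Delta}), $y_{j,k}$ decreases noticeably only when $|x_{j,k}|$
is not large. We show that this happens often, first for the mean $b_k$ and then for each single
eigenvalue. In the next three lemmas we assume that
\begin{equation}\label{eqn:ass}
L\geq2,\qquad u_0\leq4L,\qquad y_{j,0}\leq L\quad\mbox{for all $j$}.
\end{equation}

\begin{lemma}\label{lem:b}
If (\ref{eqn:ass}) holds, then $\sum_{k\geq0}b_k^2\leq36L^2$ and $\sum_{k\geq0}b_k\leq10nL$.
\end{lemma}

\medskip
\begin{proof}
We have $b_k^2\leq2c_k^2+2d_k^2$, where $\sum c_k^2\leq W_0\leq17L^2$ and $\sum d_k^2\leq L^2$.
This is the first bound.

Let $\Pi$ be the orthogonal projection onto the vectors with mean zero, and let $f=\varphi(x_k)$.
Then $x_{k+1}=\Pi f-\Pi\Delta_k$. As $f$ is nonnegative, $b_k\leq\|f\|\leq nb_k$, and so
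$$\|\Pi f\|^2=\|f\|^2-nb_k^2\leq\|f\|^2-b_k\|f\|\leq(\|f\|-b_k/2)^2.$$
Hence $\|x_{k+1}\|\leq\|x_k\|-b_k/2+nd_k$. Summing gives $\sum b_k\leq2(4\sqrt n\,L+nL)\leq10nL$.
\end{proof}

\medskip
\begin{lemma}\label{lem:single}
If (\ref{eqn:ass}) holds, then for each $j$ there are at most $36L$ indices $k$ with
$|x_{j,k}|>2b_k+4$.
\end{lemma}

\medskip
\begin{proof}
Let $a_k\equiv\min_{s\in{\mathbb R}}\av{|x_k-s|}$, and let $s$ be a minimizer. Since
$|s|=|\av{x_k-s}|\leq a_k$, (\ref{eqn:phi}) gives
$$b_k\leq\av{|x_k|}\leq2a_k\qquad\mbox{and}\qquad a_k\leq\av{|x_k|}\leq b_k+1.$$
Comparing $x_{k+1}$ with the constant $\varphi(s)-c_k$, and using the Lipschitz property of
$\varphi$, we get $a_{k+1}\leq a_k+d_k$. The increases of the nonnegative sequence $a_k$ therefore
sum to at most $L$, and
$$\sum_{k\geq0}|a_{k+1}-a_k|\leq a_0+2L\leq6L.$$

Fix $j$ and put $e_k\equiv(|x_{j,k}|-2a_k-1)_+$, where $t_+=\max\{t,0\}$. By (\ref{eqn:rec}),
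$$|x_{j,k+1}|\leq\max\{\varphi(x_{j,k}),\,b_k\}+d_k+\Delta_{j,k}.$$
Here $b_k\leq2a_k$, and $\varphi(x_{j,k})\leq\max\{1,\,|x_{j,k}|-\frac12\}$ by (\ref{eqn:phi}).
Consequently
$$e_{k+1}\leq(e_k-\tfrac12)_++d_k+\Delta_{j,k}+2\,|a_{k+1}-a_k|.$$
Summing gives $\sum_k\min\{e_k,\frac12\}\leq e_0+14L\leq18L$. Thus $e_k<\frac12$ for all but at
most $36L$ indices, and then $|x_{j,k}|\leq2a_k+\frac32\leq2b_k+4$.
\end{proof}

\medskip
\begin{lemma}\label{lem:angle}
If (\ref{eqn:ass}) holds and $y_{j,T}>1$ for some $j$, then
$$T\leq C\min\Bigl\{\frac{nL}{\log n},\,\frac{L^2}{\log^2L}\Bigr\}.$$
\end{lemma}

\begin{proof}
Write $T=qL$. Both $n/\log n$ and $L/\log^2L$ exceed one, so we may assume that $\log q\geq22$.
By Lemma~\ref{lem:b} and the Cauchy--Schwarz inequality, the mean of $b_0,\dots,b_{T-1}$ is at most
$$\beta\equiv\min\{6\sqrt{L/q},\;10n/q\}.$$
At least $T/2$ indices $k<T$ therefore satisfy $b_k\leq2\beta$. By Lemma~\ref{lem:single}, at least
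$T/2-36L\geq T/4$ of them satisfy $|x_{j,k}|\leq4\beta+4$.

For $k<T$ we have $y_{j,k}>1$, so the argument $\theta$ of $z_{j,k}$ satisfies
$\sin^2\theta\geq\frac12$. Then (\ref{eqn:Delta}) gives $\Delta_{j,k}\geq\frac14e^{-2|x_{j,k}|}$.
From (\ref{eqn:budget}) we obtain $L\geq\frac T{16}e^{-8\beta-8}$, and hence $\log q\leq8\beta+11$.
Since $\log q\geq22$, this implies $\log q\leq16\beta$, that is,
$$q\log q\leq160\,n\qquad\mbox{and}\qquad q\log^2q\leq96^2L.$$
The first inequality gives $q\leq Cn/\log n$, as one sees by distinguishing $q\leq\sqrt n$ and
$q>\sqrt n$. In the same way the second gives $q\leq CL/\log^2L$.
\end{proof}

\medskip
We can now prove the first half of Theorem~\ref{thm:main}.

\medskip
\begin{theorem}\label{thm:upper}
If $n\geq2$, $K\geq1$, $L\geq2$ and $A\in\cM(n,K,L)$, then $N(A)\leq C\,\Phi(n,K,L)$.
\end{theorem}

\medskip
\begin{proof}
We have $u_0\leq K$ and $y_{j,0}\leq L$. By (\ref{eqn:phase1}), condition (\ref{eqn:ass}) holds
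after at most $Cn\log(1+K/n)$ steps. By Lemma~\ref{lem:angle}, all $y_{j,k}$ are at most one after
at most $C\min\{nL/\log n,\,L^2/\log^2L\}$ further steps. At that point $u_k\leq16L$ by
Lemma~\ref{lem:half}. We apply (\ref{eqn:phase1}) again, with $16L$ and $1$ in place of $K$ and $L$.
After at most $CL$ more steps we have $u_k\leq4$, and hence $D_k+W_k\leq22$. By
Theorem~\ref{thm:first} at most $208$ steps remain. Since $2\leq L\leq\Phi(n,K,L)$, the total is at
most $C\,\Phi(n,K,L)$.
\end{proof}

\subsection{Examples that attain the bound}\label{sec:lower}

The first term of $\Phi$ is attained by a single outlying eigenvalue, which is the usual example of
ineffective determinantal scaling~\cite[Section~5.5]{Hig08}. Let $n\geq4$, $K\geq1$ and
$A={\rm diag}(e^K,1,\dots,1)$. The vector $x_k$ has one entry $(1-1/n)R_k$ and $n-1$ entries
$-R_k/n$, where $R_0=K$ and
$$R_{k+1}=\varphi((1-1/n)R_k)-\varphi(R_k/n)\geq(1-2/n)R_k-1.$$
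Hence $R_k+n/2\geq(1-2/n)^k(K+n/2)$. For $k=N(A)$ we have $R_k\leq1/4$, and therefore
$(1-2/n)^{-k}\geq1+K/n$. This shows that
\begin{equation}\label{eqn:outlier}
N(A)\geq\frac n4\,\log\Bigl(1+\frac Kn\Bigr).
\end{equation}

The second term needs a different mechanism. A few very large eigenvalues force the scaling to make
all other eigenvalues small, and the arguments of small eigenvalues hardly change. The large
eigenvalues shrink in the process, but they can be replaced: another eigenvalue passes close to
$\pm i$, is mapped close to zero, and is very large one step later. We obtain such an orbit by
running the iteration backwards.

\medskip
\begin{theorem}\label{thm:lower}
There is an absolute constant $m_0$ such that for all integers $m\geq m_0$ and $q\geq1$ there is a
real normal matrix $A\in\cM(4m,\,1,\,13qm\log m)$ with the following property. For
$0\leq k\leq qm^2/22$, all eigenvalues of $X_k$ satisfy $0<\re\lambda\leq m^{-2}|\lambda|$.
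In particular, $N(A)\geq qm^2/22$.
\end{theorem}

\medskip
\begin{proof}
Put $\ell=\log m$ and $h=m\ell$. We assume that $m$ is sufficiently large; no condition on $m$ and
no implied constant will depend on $q$. Call $(z_1,\dots,z_m)\in{\mathbb H}^m$, with
$z_j=e^{x_j+i\theta_j}$, a {\em configuration} if $\sum_jx_j=0$ and $\cos\theta_j\leq m^{-2}$
for all $j$.

\smallskip
{\em Backward steps.\/} Given a configuration and a {\em shift} $\gamma\in{\mathbb R}$, consider
\begin{equation}\label{eqn:back}
\hat z_j+\hat z_j^{-1}=e^\gamma z_j,\qquad j=1,\dots,m.
\end{equation}
Each equation has two reciprocal solutions. Both lie in ${\mathbb H}$, and neither has modulus one
because $z_j$ is not real. We may thus prescribe the sign of $\hat x_j=\log|\hat z_j|$, and then
$\hat z_j$ depends continuously on $\gamma$. By (\ref{eqn:step}),
\begin{equation}\label{eqn:cost}
\hat y_j-y_j=\Delta(\hat z_j)=\varphi(\hat x_j)+\log2-\gamma-x_j .
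\end{equation}
In particular $\cos\hat\theta_j\leq m^{-2}$. If $\sum_j\hat x_j=0$, then the $\hat z_j$ form a
configuration, and a Newton step followed by determinantal scaling maps it to the given one.

Let $\psi(t)\equiv{\rm arsinh}(e^t/2)$. This function is increasing, with
$t\leq\psi(t)\leq t+e^{-2t}$. By (\ref{eqn:mod}), $\sinh|\hat x_j|$ lies between
$e^{x_j+\gamma}/2-m^{-2}$ and $e^{x_j+\gamma}/2$, so that
\begin{equation}\label{eqn:psi}
\psi(x_j+\gamma)-m^{-2}\leq|\hat x_j|\leq\psi(x_j+\gamma).
\end{equation}
For $\gamma\geq\ell$ it follows that
\begin{equation}\label{eqn:move}
x_j+\gamma-m^{-2}\leq|\hat x_j|\leq(x_j)_++\gamma+m^{-2}.
\end{equation}
The inverse of $\psi$ is $s\mapsto s+\log(1-e^{-2s})$. Hence
$|\psi^{-1}(s)-\psi^{-1}(s')|\geq|s-s'|+|e^{-2s}-e^{-2s'}|$, and (\ref{eqn:psi}) yields
\begin{equation}\label{eqn:contract}
\bigl|\,|\hat x_i|-|\hat x_j|\,\bigr|\leq|x_i-x_j|
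-\bigl|e^{-2|\hat x_i|}-e^{-2|\hat x_j|}\bigr|+3m^{-2}.
\end{equation}

\smallskip
{\em The orbit.\/} Start from the configuration with $\theta_j=\arccos(m^{-2})$ and
$$(x_1,x_2,x_3,x_4)=(4h,3h,2h,h),\qquad x_5=\dots=x_m=-\frac{10h}{m-4}.$$
We take backward steps with shifts in $[\ell,22\ell]$, grouped into rounds $r=1,\dots,qm$. Indices
are read modulo $m$. Each step of round $r$ gives the positive sign to $r+1,\dots,r+4$ and the
negative sign to all other indices. Let $\tau$ be the sum of the shifts used so far in the current
round. The round ends as soon as $\tau\geq h$. It therefore has between $m/22$ and $m$ steps, and
always $\tau\leq h+22\ell$. We regard the starting configuration as the end of round $0$, with
$\tau=h$.

In a configuration of round $r$ we call $r+1,\dots,r+4$ {\em high}. In the configuration produced by
the first step of round $r\geq1$ we call the index $r$ {\em deep}. All other indices are {\em low}.
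We show by induction that the shifts can be chosen so that every step produces a configuration with
\begin{equation}\label{eqn:inv}
-23\ell\leq x_j<0\quad\mbox{for low $j$},\qquad 1.9\,h\leq\sum_{j\ {\rm low}}|x_j|\leq10.1\,h.
\end{equation}
This holds at the start. Suppose it holds so far, and try any $\gamma\in[\ell,22\ell]$ in the next
step, which belongs to round $r$. With $\gamma$ included in $\tau$, we have
\begin{equation}\label{eqn:high}
|\hat x_{r+i}-\tau-(4-i)h|\leq90\ell,\qquad i=1,2,3,4.
\end{equation}
To see this, follow one index through the at most four rounds in which it is high, and use
(\ref{eqn:move}). Its deviation in (\ref{eqn:high}) is zero in the starting configuration, or at most
$22\ell$ when it becomes high. It changes by at most $m^{-2}$ in each step, and by at most
$22\ell$ more at each of at most three changes of round. In the same way a deep index has
$\hat x_r=-4h+O(\ell)$.

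Let $P(\gamma)$ be the sum of the $\hat x_j$ over the indices that are high or deep after the step.
Then $P(\gamma)=2h+O(\ell)$ in the first step of a round, and $P(\gamma)=6h+4\tau+O(\ell)$
otherwise. In both cases $1.9\,h\leq P(\gamma)\leq10.1\,h$.

Let $Q(\gamma)$ be the sum of the $|\hat x_j|$ over the indices that are low after the step. These
indices have $x_j<0$, so (\ref{eqn:move}) gives $|\hat x_j|\leq\gamma+m^{-2}\leq23\ell$. At least
$m-5$ of them were low before the step. By (\ref{eqn:move}) and (\ref{eqn:inv}),
$$Q(\ell)\leq h+1<1.9\,h,\qquad Q(22\ell)\geq(m-5)(22\ell-m^{-2})-10.1\,h>10.1\,h.$$
By continuity, $P(\gamma)=Q(\gamma)$ for some $\gamma\in[\ell,22\ell]$. This shift gives
$\sum_j\hat x_j=0$ and (\ref{eqn:inv}), which completes the induction. The orbit has between
$qm^2/22$ and $qm^2$ steps.

\smallskip
{\em The growth of $y_j$.\/} Fix $j$. If $|\hat x_j|\geq1$, then (\ref{eqn:Delta}) gives
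$\Delta(\hat z_j)\leq-\log\tanh|\hat x_j|\leq3e^{-2|\hat x_j|}$. If $|\hat x_j|<1$, then
(\ref{eqn:cost}) gives $\Delta(\hat z_j)\leq|x_j|$. According to the state of $j$ before the step,
we obtain
\begin{equation}\label{eqn:cases}
\Delta(\hat z_j)\leq
\begin{cases}
4m^{-2}&\mbox{if $j$ is high},\\
5h&\mbox{if $j$ is deep},\\
170\,\ell\,e^{-2|\hat x_j|}&\mbox{if $j$ is low}.
\end{cases}
\end{equation}

Consider a maximal run of consecutive configurations in which $j$ is low. It meets at most $m$
rounds and contains at most $m^2$ steps. We claim that
\begin{equation}\label{eqn:claim}
\sum e^{-2|\hat x_j|}\leq C\ell,
\end{equation}
where the sum is over the steps that start from a configuration of the run. The step that leaves
the run contributes at most one, and so do all steps with $|\hat x_j|\geq\ell$ together. Call the
remaining steps {\em critical}.

Along the run put $E\equiv\sum_{i\ {\rm low}}|x_i-x_j|$. Initially $E\leq23h$. For a step within
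the run, let $I$ be the set of indices that are low both before and after it. By
(\ref{eqn:contract}), the step changes $E$ by at most
$$\frac3m-\sum_{i\in I}\bigl|e^{-2|\hat x_i|}-e^{-2|\hat x_j|}\bigr|,$$
plus at most $23\ell$ if a deep index becomes low. The latter happens at most $m$ times during the run.

By (\ref{eqn:inv}), the numbers $|\hat x_i|$, $i\in I$, are at most $23\ell$ and sum to at least
$1.9\,m\ell-23\ell$. Hence at least $m/40$ of them are at least $\ell+1$. In a critical step
$|\hat x_j|<\ell$, and so
$$\sum_{i\in I}\bigl|e^{-2|\hat x_i|}-e^{-2|\hat x_j|}\bigr|\geq
\frac m{40}\,(1-e^{-2})\,e^{-2|\hat x_j|}\geq\frac m{50}\,e^{-2|\hat x_j|}.$$
Since $E$ stays nonnegative, the critical steps contribute at most
$\frac{50}m(23h+3m+23h)\leq C\ell$ to the sum in (\ref{eqn:claim}). This proves the claim.

Over the whole orbit, $j$ is deep $q$ times and has at most $q+1$ low runs. Initially $y_j=2\ell$.
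By (\ref{eqn:cases}) and (\ref{eqn:claim}), the last configuration satisfies
$$y_j\leq2\ell+4q+5qh+Cq\ell^2\leq6qh.$$

\smallskip
{\em The matrix.\/} The last configuration has no deep index, so $-23\ell\leq x_j\leq5h$.
Solve (\ref{eqn:back}) once more, with $\gamma=-6h$, and this time keep both solutions for each $j$.
By (\ref{eqn:psi}) and (\ref{eqn:cost}) they satisfy $|\hat x_j|\leq e^{-h}$ and
$\hat y_j\leq y_j+7h\leq13qh$. Let $A$ be a real normal matrix whose eigenvalues are these $2m$
numbers and their complex conjugates. Then $A\in\cM(4m,1,13qh)$ and $|\det A|=1$.

The spectrum of $Y_1$ consists of two copies of the last configuration and two copies of its
conjugate. Taking copies and conjugates does not change the scaling factors. Hence the spectra of
$Y_1,Y_2,\dots$ run through our configurations in reverse order, and the assertion follows.
\end{proof}

\medskip
To complete the proof of Theorem~\ref{thm:main}, let $n\geq n_0\equiv4m_0$. If
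$L<13m_0\log m_0$, then the second term of $\Phi$ is bounded and the first is at least $\log2$, so
(\ref{eqn:outlier}) suffices. Otherwise let $m\geq m_0$ be the largest integer with $4m\leq n$ and
$13m\log m\leq L$, and let $q=\lfloor L/(13m\log m)\rfloor$. Then
$$m\geq\frac1C\min\Bigl\{n,\,\frac L{\log L}\Bigr\},\qquad
\log m\leq\min\{\log n,\,\log L\},\qquad q\geq\frac L{26\,m\log m}.$$
Theorem~\ref{thm:lower} gives a real normal $A\in\cM(n,1,L)$ with $|\det A|=1$ and
\begin{equation}\label{eqn:second}
N(A)\geq\frac{mL}{572\log m}\geq\frac1C\min\Bigl\{\frac{nL}{\log n},\,\frac{L^2}{\log^2L}\Bigr\}.
\end{equation}
The larger of the bounds (\ref{eqn:outlier}) and (\ref{eqn:second}) is at least $\Phi(n,K,L)/C$.
This proves Theorem~\ref{thm:main}.

We can also compare the scaled and the unscaled iteration on the same matrix.

\medskip
\begin{corollary}\label{cor:compare}
Let $n,M\geq2$. If $A$ has order at most $n$, has no eigenvalue on the imaginary axis, and
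$N_0(A)\leq M$, then
$$N(A)\leq C\min\Bigl\{\frac{nM}{\log n},\,\frac{M^2}{\log^2M}\Bigr\}.$$
For all sufficiently large $n$ and $M$, some real normal matrix with these properties attains the
bound up to an absolute constant factor.
\end{corollary}

\medskip
\begin{proof}
By (\ref{eqn:N0}) we have $t(A)\leq CM$. The definition of $D$ then shows that
$A\in\cM(n,CM,CM)$, and Theorem~\ref{thm:upper} applies. The first term of $\Phi$ is at most $CM$ and
can be absorbed in the second. Conversely, the matrix in (\ref{eqn:second}) with $L=M/2$ has
$t(A)\leq M/2+1$. By (\ref{eqn:N0}) it satisfies $N_0(A)\leq M$ for large $M$.
\end{proof}

\section{Application to the matrix square root and the polar decomposition}\label{sec:appl}

Let $A\in{\mathbb C}^{n\times n}$ have no eigenvalue in $(-\infty,0]$, and let $X_0$ be nonsingular
and commute with $A$. The determinantally scaled Newton iteration for the principal square
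root is
\begin{equation}\label{eqn:sqrt}
X_{k+1}=\frac12\,(\mu_kX_k+\mu_k^{-1}X_k^{-1}A),\qquad
\mu_k=\frac{|\det A|^{1/(2n)}}{|\det X_k|^{1/n}};
\end{equation}
see~\cite[Section~6.5]{Hig08}. Since $A^{1/2}$ is a polynomial in $A$, it commutes with all iterates.
The matrices $B_k\equiv A^{-1/2}X_k$ therefore satisfy (\ref{eqn:iter}), with the same $\mu_k$.
Theorem~\ref{thm:upper} and Lemma~\ref{lem:quad} give the following result.

\medskip
\begin{theorem}\label{thm:sqrt}
Let $A$ and $X_0$ be as above, and let $n\geq2$, $K\geq1$, $L\geq2$. Suppose that
$B_0=A^{-1/2}X_0$ belongs to $\cM(n,K,L)$ and has its eigenvalues in ${\mathbb H}$. Then
(\ref{eqn:sqrt}) is well defined, and with $N=N(B_0)\leq C\,\Phi(n,K,L)$ we have
$$\|X_k-A^{1/2}\|\leq\nu(B_0)\,\|A^{1/2}\|\;2^{-2^{k-N}}\qquad\mbox{for }k>N.$$
\end{theorem}

For $X_0=A$, and for $X_0=\alpha I$ with $\alpha>0$, the hypothesis on $B_0$ says that the moduli of
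the eigenvalues $\lambda$ of $A$ differ by a factor of at most $e^{2K}$, and that
$\cos(\frac12\arg\lambda)\geq e^{-L}$. It holds for suitable $K$ and $L$, however nonnormal $A$
may be. The condition $\sigma_{\min}(X_0)\geq\|X_0^{-1}A-X_0\|$, used in~\cite{Lie14} for the unscaled
iteration, is not needed.

For $n\geq n_0$ the bound on $N$ is sharp among matrices of order at most $n$: take $X_0=A=B^2$,
where $B$ is one of the examples in Section~\ref{sec:lower}. Then $B_0=B$. In particular, the
second term of $\Phi$ is attained for a real normal $A$ with $\|A\|\,\|A^{-1}\|\leq e^2$.

For the polar decomposition of a nonsingular $A\in{\mathbb C}^{n\times n}$ the iteration is
\begin{equation}\label{eqn:polar}
X_0=A,\qquad X_{k+1}=\frac12\,(\mu_kX_k+\mu_k^{-1}X_k^{-*}),\qquad\mu_k=|\det X_k|^{-1/n}.
\end{equation}
If $A=U_1\Sigma U_2^*$ is a singular value decomposition, then $U_1^*X_kU_2$ is the $k$th iterate of
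(\ref{eqn:iter}) for $\Sigma$. This matrix is normal with positive eigenvalues, so $\nu(\Sigma)=1$
and we may take $L=2$. Together with (\ref{eqn:outlier}) this yields our last result.

\medskip
\begin{theorem}\label{thm:polar}
Let $n\geq2$, $K\geq1$, and let $A\in{\mathbb C}^{n\times n}$ be nonsingular with
$\|A\|\,\|A^{-1}\|\leq e^K$. Then $N=N(\Sigma)\leq Cn\log(1+K/n)$, and the iterates
(\ref{eqn:polar}) satisfy
$$\|X_k-U_1U_2^*\|\leq2^{-2^{k-N}}\qquad\mbox{for }k>N.$$
If $n\geq4$ and $A$ has the singular values $e^K,1,\dots,1$, then $N\geq\frac n4\log(1+K/n)$.
\end{theorem}

\section{Discussion and outlook}\label{sec:concl}

The scaling parameters in (\ref{eqn:iter}) cannot be predicted one by one, but
Lemma~\ref{lem:energy} bounds the sum of their squared logarithms in advance. This is what allows a
nondiscrete induction. The resulting bounds separate two effects. For fixed $n$, the scaling reduces
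the dependence on the spread of the moduli from $K$ to $\log K$, while for $n\geq K$ it gains at most
a constant factor in the worst case. The dependence on the angles can grow from $L$ to
$L^2/\log^2L$, and no further.

The proof also shows how to avoid the second effect. By (\ref{eqn:phase1}) and
Lemma~\ref{lem:half}, we have $D_k\leq17L$ for all $k\geq Cn\log(1+K/n)$. If the scaling is switched
off at that point, then by (\ref{eqn:N0}) only $O(L)$ steps of the initial phase remain. This rule
does not require $L$, and $K=\max\{1,\log(\|A\|\,\|A^{-1}\|)\}$ is always admissible.

The results have limitations. We have not optimized the constants in Theorem~\ref{thm:main}, and
those given by the proof are large. For moderate $K$ and $L$, Theorem~\ref{thm:first} is the more
useful estimate. The matrices in Theorem~\ref{thm:lower} have eigenvalues far closer to the imaginary
axis than double precision can resolve. They show that the upper bound cannot be improved in order,
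but not that the slowdown is typical. Finally, our bounds are sharp over classes of matrices. They do
not describe the error norm of an individual nonnormal matrix during the initial phase. The behavior
of (\ref{eqn:iter}) for random spectra, and the effect of rounding errors on the scaling factors, are
natural next questions.

\end{document}
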